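# Uniform Blind Deconvolution on Erdős–Rényi Graphs with Filters of Linear Length

Claude

*Autonomous unpublished manuscript*

***Abstract*— Blind deconvolution on a graph with $N$ nodes asks for an $S$-sparse input and a filter of length $L$, given one noisy output. The guarantees obtained by lifting need $N\gtrsim LS$ and replace the graph Fourier matrix by a resampled one. We treat the actual adjacency matrix of $G(N,p)$, assuming $d=Np(1-p)\ge(\ln N)^{140}$. With high probability, if $S\le cd/\ln(N/d)$ and $L\le cN$, then *every* nonzero input and *every* nonzero filter are determined up to scale by their noiseless output. For fixed $p$ this is the optimal order $S+L\lesssim N$, and for small $p$ it is optimal up to the logarithm. If the filter passes a fixed fraction of the spectrum, the direction of the input is stable under noise, with no dimension factor. Alternating minimization recovers it when a band is known on which the response has an integral comparable to its peak. These results follow from a restricted isometry that holds simultaneously for all bounded frequency responses of total variation at most $cN$. To prove it, we establish an isotropic semicircle law for most energies at scale $O(1/N)$. Outside one event that does not depend on the vector, this law fails with probability at most $e^{-cd}$.**

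Keywords: graph deconvolution, random graphs, restricted isometry, isotropic local law, Hankel forms

## I. Introduction

Signals on a network are often produced by a diffusion. Graph signal processing models the diffusion by a *graph filter*, a polynomial $h$ in a shift operator $\mathbf S$ [2]. In *blind deconvolution* one knows the graph, sees a noisy copy of $h(\mathbf S)x$, and wants both $x$ and $h$. The input has at most $S$ nonzero entries, as when a few sources start an epidemic or a rumor, and $h$ has at most $L$ coefficients. There are about $S+L$ unknowns and $N$ observations, so one hopes to succeed when $S+L$ is a small fraction of $N$.

The known guarantees are far from this. Segarra, Mateos, Marques and Ribeiro [3] adapted the lifting method of [4], [5] to graphs, and Du [1] extended their analysis to noisy outputs. Both results concern one fixed pair $(x,h)$ and need at least $N\gtrsim LS$. Both also assume that the rows of the graph Fourier matrix are redrawn independently with replacement, so they do not apply to the Erdős–Rényi graphs on which the method is tested. Ye and Mateos [6] keep the true Fourier basis. They use several random inputs and an invertible filter whose inverse is close to a prescribed one. Additive rates are known for generic or random dictionaries [7], [8], but an unweighted graph supplies neither.

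We prove the additive rate on dense Erdős–Rényi graphs, for all inputs and all filters at once. On sparser graphs the filter may still have length proportional to $N$, and the sparsity may reach the average degree up to a logarithm.

The difficulty is a question about random matrices. A filter of length $cN$ resolves the spectrum at the scale of a bounded number of eigenvalues. At that scale we must control the spectral measures of exponentially many vectors. Isotropic local laws [9], [10] treat deterministic vectors at larger scales, with failure probabilities too large for this union bound. Exponential large deviations of spectral measures are known for Gaussian ensembles [11], where the eigenvectors are exactly Haar distributed.

Our proof reveals the nodes one at a time and follows the resolvent along characteristics, an idea going back to Pastur (see [12]). The new ingredient is a Hardy-space norm on a shrinking domain. Each random increment of this norm is governed by a Hankel form, whose variance is bounded by a Dirichlet integral. Shrinking the domain removes a multiple of the same integral. The two effects balance at every scale, so no logarithm is lost in $L$.

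Section II formulates the problem. Section III states the results and the tools, and Section IV contains the proofs. Section V discusses sharpness, and Section VI concludes.

## II. Problem Formulation

### A. Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_\infty$ for the largest modulus of an entry. The vector $v_T$ equals $v$ on $T$ and zero elsewhere. The total variation of $f:\mathbb R\to\mathbb R$ is $\operatorname{Var}f$. We put $\Lambda=\ln N$ and
$$d\sigma(\lambda)=\tfrac1{2\pi}\sqrt{(4-\lambda^2)_+}\,d\lambda,\qquad m(z)=\int\frac{d\sigma(\lambda)}{\lambda-z},$$
so that $m+1/m=-z$. Positive constants $C,c$ may change from line to line.

### B. The Graph Model

Let $\mathbf A$ be the $0/1$ adjacency matrix of the simple graph $G(N,p)$. Put $d=Np(1-p)$ and $\mathbf S=\mathbf A/\sqrt d$. A *filter of length $L$* is a real polynomial of degree less than $L$. The observation is
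$$y=h(\mathbf S)x+w,\qquad \|w\|\le\eta,$$
where $x\in\mathbb R^N$ is $S$-sparse. The input, filter and noise may all depend on the graph.

### C. Problems without and with Noise

The two problems posed in [1], before any relaxation, are to find an $S$-sparse $x'$ and a filter $h'$ of length $L$ such that
$$y=h'(\mathbf S)x' \tag{P.1}$$
or, respectively,
$$\|y-h'(\mathbf S)x'\|\le\eta. \tag{P.2}$$

## III. Main Results

### A. Preliminary Definitions

*Assumption 1:* The graph is $G(N,p)$ and $d\ge\Lambda^{140}$.

*Assumption 2:* $W$ is a real symmetric $N\times N$ matrix with zero diagonal. Its entries above the diagonal are independent, with mean $0$, variance $1/N$ and modulus at most $d^{-1/2}$, where $d\ge\Lambda^{140}$.

We say that $\mathbf S$ has the *filter isometry property* $\mathrm{FI}(s,v,\varepsilon)$ if
$$\Big|x^\top f(\mathbf S)x-\|x\|^2\int f\,d\sigma\Big|\le\varepsilon\|x\|^2$$
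for all $s$-sparse $x$ and all $f$ with $|f|\le1$ and $\operatorname{Var}f\le v$. Equivalently, each principal submatrix of $f(\mathbf S)$ of size at most $s$ is within $\varepsilon$ of $(\int f\,d\sigma)I$ in operator norm.

### B. Theorems and Corollary

For comparison, Theorem 2 of [1] is nontrivial only when $(LS)^2\lesssim N$. In the resampled model, it bounds the Frobenius error of the lifted matrix by about $\sqrt{N\ln N}\,\eta$. Our main result is the following.

**Theorem 1:** For every $\alpha\in(0,1/2]$ there are $c,N_0>0$ such that, under Assumption 1 and for $N\ge N_0$, the following holds with probability at least $1-N^{-9}$. Let
$$S\le \frac{cd}{\ln(N/d)},\qquad L\le cN. \tag{1}$$
Then for all $S$-sparse $x,x'$, all filters $h,h'$ of length $L$ and all $t>0$,
$$\sigma\{\lambda:\|h(\lambda)x-h'(\lambda)x'\|\ge t\}\le\alpha+\frac{\|h(\mathbf S)x-h'(\mathbf S)x'\|^2}{t^2}. \tag{2}$$
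In particular:

(a) If $w=0$ and $x,h$ are nonzero, the only solutions of (P.1) are $(ax,h/a)$ with $a\ne0$.

(b) Every solution of (P.2) satisfies $\|h(\lambda)x-h'(\lambda)x'\|\le2\eta/\sqrt\alpha$ outside a set of $\sigma$-measure at most $2\alpha$. If $\sigma\{|h|\ge h_0\}\ge2\alpha$ for some $h_0>0$, then also
$$\operatorname{dist}(x,\mathbb Rx')\le\frac{2\eta}{h_0\sqrt\alpha}.$$

The input need not be random or spectrally flat, and the filter need not be invertible. Theorem 1 rests on the next two results.

**Theorem 2:** For every $\varepsilon>0$ there are $c,N_0>0$ such that, under Assumption 1 and for $N\ge N_0$, the matrix $\mathbf S$ has property $\mathrm{FI}(cd/\ln(N/d),\,cN,\,\varepsilon)$ with probability at least $1-N^{-9}$.

For example, let $h$ have length at most $cN/2$ and satisfy $|h|\le1$ on $[-2,2]$ and on the spectrum. Taking $f=\min(1,h^2)$ gives $\|h(\mathbf S)x\|^2=(\int h^2d\sigma\pm\varepsilon)\|x\|^2$ for all such $h$ and all $x$ of the stated sparsity.

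**Theorem 3:** For every $\delta\in(0,1)$ there are $K,c,N_0>0$ with the following property. Under Assumption 2 and for $N\ge N_0$, there is an event $\mathcal E$ with $\mathbb P(\mathcal E)\ge1-N^{-10}$ such that, for every deterministic real unit vector $x$, the set
$$\mathcal X=\{E\in[-2,2]:\ |x^\top(W-z)^{-1}x-m(z)|>\delta\ \text{ at }z=E+\mathrm iK/N\}$$
satisfies
$$\mathbb P\big(\mathcal E\cap\{\operatorname{Leb}(\mathcal X)>\delta\}\big)\le e^{-cd}.$$

Theorem 2 also yields an algorithm, in the spirit of sparse power factorization [13]. Given an interval $J$, put $P=1_J(\mathbf S)$. Let $\mathcal H_S$ keep the $S$ entries of largest modulus. Start from $\mu=\|\mathcal H_S(Py)\|$ and $u_0=\mathcal H_S(Py)/\mu$, and repeat:

1. Choose a filter $h_j$ of length $L$ that minimizes the norm of $r_j=P(y-h_j(\mathbf S)u_j)$.
2. Let $u_{j+1}$ be $\mathcal H_S(u_j+r_j/\mu)$, scaled to unit length.

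**Corollary 1:** For every $\kappa\ge1$ there are $c,N_0>0$ such that, under Assumption 1 and (1) and for $N\ge N_0$, the following holds with probability at least $1-N^{-9}$. For all $J,x,h,w$ with
$$\|x\|=1,\qquad \bar h:=\int_Jh\,d\sigma>0,\qquad \sup_J|h|\le\kappa\bar h,\qquad\eta\le\bar h/100,$$
the iterates satisfy $\|u_j-x\|\le2^{-j}+10\eta/\bar h$.

### C. Main Ingredients

*1) Convex Concentration:* Call a random vector $b\in\mathbb R^n$, $n\le N$, *admissible* if its entries are independent, with mean $0$, variance $1/N$ and modulus at most $d^{-1/2}$.

*Proposition 1:* Let $b$ be admissible.

(a) For every measurable $\mathcal A$, $\ \mathbb P(b\in\mathcal A)\,\mathbb P(\operatorname{dist}(b,\operatorname{conv}\mathcal A)\ge t)\le e^{-dt^2/16}$.

(b) If $H\ge0$ is convex and $1$-Lipschitz, then $\mathbb Ee^{\lambda H(b)^2}\le e^{2\lambda\mathbb EH(b)^2}$ for $0\le\lambda\le d/16$.

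Part (a) is Talagrand's inequality [14]. Part (b) follows from Maurer's inequality [15, Theorem 6.19], which reads as follows. Let $Z\ge0$ be a function of independent variables, and let $Z_j$ be its infimum over the $j$-th one. If $\sum_j(Z-Z_j)^2\le aZ$, then $\ln\mathbb Ee^{\lambda(Z-\mathbb EZ)}\le a\lambda^2\mathbb EZ/(2-a\lambda)$ for $0\le\lambda<2/a$. For $Z=H^2$, convexity gives $Z-Z_j\le4H|\partial_jH|/\sqrt d$ for any subgradient, so $a=16/d$ works.

*2) The Hardy Space:* Let $f=\sum f_j\zeta^j$ be analytic in the unit disk and continuous on its closure. Put $\|f\|_{H^2}^2=\sum|f_j|^2$ and $\mathcal D(f)=\sum j|f_j|^2=\frac1\pi\iint|f'|^2$. Give the circle its uniform probability measure.

*Proposition 2:*

(a) If $\operatorname{Im}f\ge0$, the subset $\{|f|>t\}$ of the circle has measure at most $2|f(0)|/t$.

(b) If $\chi$ is univalent in the disk, $\chi(0)=0$ and $|\chi|\le1-s$, then $\|f\circ\chi\|_{H^2}^2+s\,\mathcal D(f\circ\chi)\le\|f\|_{H^2}^2$.

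(c) The Hankel form $(g_1,g_2)\mapsto\int g_1g_2\bar f$ on $H^2$ has norm at most $\sup|f|$. Its squared Hilbert–Schmidt norm is $\|f\|_{H^2}^2+\mathcal D(f)$.

These facts are classical [16]. Part (a), due to Kolmogorov, is the mean value property of $\operatorname{Re}\frac f{f+\mathrm it}$, which is nonnegative and is at least $1/2$ where $|f|>t$. In (b), Littlewood's subordination theorem and the area formula bound the left side by $\sum(1+js)(1-s)^{2j}|f_j|^2$. In (c), the matrix of the form is $(\bar f_{i+j})$.

*3) Resolvent Identities:* Let $G(z)$, $\operatorname{Im}z>0$, be the resolvent of a real symmetric matrix with zero diagonal. Let $G^{(j)}$ be the resolvent after deleting row and column $j$, and let $b_j$ be column $j$ without its diagonal entry.

*Proposition 3* (see [17]): For real $v$ we have $\|Gv\|^2=\operatorname{Im}(v^\top Gv)/\operatorname{Im}z$, and
$$\frac1{G_{jj}}=-z-b_j^\top G^{(j)}b_j,\qquad G^{(j)}_{ii'}=G_{ii'}-\frac{G_{ij}G_{ji'}}{G_{jj}},\qquad|\operatorname{tr}G-\operatorname{tr}G^{(j)}|\le\frac1{\operatorname{Im}z}.$$

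The first identity gives $|G_{jj}'|\le\operatorname{Im}G_{jj}/\operatorname{Im}z$. So if $z$ moves vertically and $\operatorname{Im}z$ changes by a factor of at most $2$, then so do $|G_{jj}|$ and $\operatorname{Im}G_{jj}$. We call this *doubling*.

## IV. Proof of the Main Results

### A. Technical Lemmas

The first lemma collects sparse forms of the Hanson–Wright inequality; compare [17]–[19].

*Lemma 1:* Let $b$ be admissible.

(a) If $T$ is real and $|\lambda|\|T\|\le cd$, then $\mathbb Ee^{\lambda(b^\top Tb-\operatorname{tr}T/N)}\le e^{C\lambda^2\|T\|_F^2/(Nd)}$.

(b) If $T$ is complex and $2\le r\le\Lambda$, then
$$\|b^\top Tb-\operatorname{tr}T/N\|_{L^r}\le Cr^2\|T\|_F/N+C\Lambda^2\|T\|_\infty/\sqrt d.$$

*Proof:* By the Cauchy–Schwarz and triangle inequalities, we may treat the diagonal and the off-diagonal part $T_0$ separately. Decoupling [20, Theorem 2.4] gives $\mathbb EF(b^\top T_0b)\le\mathbb EF(4b^\top T_0b')$ for convex $F$, where $b'$ is an independent copy of $b$.

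(a) Hoeffding's lemma in $b$, followed by Proposition 1(b) in $b'$, gives
$$\mathbb Ee^{4\lambda b^\top T_0b'}\le\mathbb Ee^{8\lambda^2\|T_0b'\|^2/d}\le e^{16\lambda^2\|T_0\|_F^2/(Nd)}.$$
For the diagonal, use $\mathbb Eb_j^4\le1/(Nd)$ and $e^s\le1+s+s^2$ for $|s|\le1$.

(b) Bernstein's inequality bounds the diagonal part by $Cr\|T\|_\infty/\sqrt d$. It also gives
$$\|a^\top b\|_{L^r}\le Cr\big(\|a\|/\sqrt N+\|a\|_\infty/\sqrt d\big)$$
for fixed $a$. Apply this conditionally with $a=T_0b'$, and then to each entry of $a$. By Minkowski's inequality, the $L^r$ norm of $\|a\|$ is at most $Cr(\|T\|_F/\sqrt N+\|T\|_\infty\sqrt{N/d})$. The $L^r$ norm of $\|a\|_\infty$ is at most $e\max_j\|a_j\|_{L^\Lambda}\le C\Lambda\|T\|_\infty$. ■

We now construct the shrinking domains. Fix $\delta$. Until the end of Section IV-D, constants depend only on $\delta$, and in particular not on $K$. We take $K$ large, and then $N$ large.

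The formula $m(z)=(-z+\mathrm i\sqrt{4-z^2})/2$ extends $m$ to the strip $|\operatorname{Re}z|<2$. The relation $m+1/m=-z$ shows that $m$ is never real there, so $\operatorname{Im}m>0$ throughout the strip.

Choose a bounded convex domain $D$ in the upper half-plane, with $C^\infty$ boundary and with closure inside the strip, such that $\mathrm i\in D$ and $[-2+\delta/4,\,2-\delta/4]\subset\partial D$. Let $\psi$ map the unit disk conformally onto $D$, with $\psi(0)=\mathrm i$. By the Kellogg–Warschawski theorem [21], $\psi'$ extends continuously to the closed disk, so $|\psi'|\le C$.

Choose $c_0\in(0,1/2]$ so that the closure of $\mathrm i+(1+c_0)(D-\mathrm i)$ lies in the strip and $\operatorname{Im}m\ge2c_0$ on it. For $0\le n\le N$ put
$$R_n=1-\frac KN+c_0\Big(1-\frac nN\Big),\qquad\psi_n=\mathrm i+R_n(\psi-\mathrm i).$$
The images $D_n$ of the maps $\psi_n$ decrease with $n$. Let $\omega_n$ be the image under $\psi_n$ of the uniform measure on the circle. It is the harmonic measure of $\partial D_n$ seen from $\mathrm i$. Define
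$$z_n=z+\Big(1-\frac nN\Big)m(z),\qquad k_n=K+c_0(N-n)\le N.$$
On $\overline{D_n}$ we have $\operatorname{Im}z\ge1-R_n$, and therefore
$$\operatorname{Im}z_n\ge k_n/N. \tag{3}$$

Above $z_n$ we place the *levels* $z_n^\ell=z_n+\mathrm i(2^\ell-1)k_n/N$ for $0\le\ell\le\ell_n$, where $\ell_n$ is the least integer with $2^{\ell_n}k_n\ge N$. There are at most $2\Lambda$ levels. We have $\operatorname{Im}z_n^\ell\ge2^\ell k_n/N$, so doubling applies between consecutive levels.

*Lemma 2:* Let $G$ be the resolvent of a real symmetric matrix, and let $u,v$ be real vectors.

(a) $\int\operatorname{Im}u^\top G(z_n^\ell)u\,d\omega_n\le\|u\|^2$ and $\omega_n\{|u^\top G(z_n^\ell)v|>t\}\le C\|u\|\|v\|/t$.

(b) On $\overline{D_n}$,
$$|u^\top G(z_n^\ell)v|\le\|u\|\|v\|+\sum_{j=\ell}^{\ell_n-1}\big(\operatorname{Im}u^\top G(z_n^j)u\big)^{1/2}\big(\operatorname{Im}v^\top G(z_n^{j+1})v\big)^{1/2}.$$

(c) There is $c_1>0$ such that every $V$ analytic near $\overline{D_n}$ satisfies
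$$\int|V|^2d\omega_{n+1}+\frac{c_1}N\mathcal D(V\circ\psi_{n+1})\le\int|V|^2d\omega_n.$$

*Proof:* At $z=\mathrm i$ we have $\operatorname{Im}z_n^\ell\ge1$. So (a) follows from the mean value property, Proposition 2(a) and polarization.

For (b), telescope from the top level, where $\|G\|\le1$. Use $G(z)-G(z')=(z-z')G(z)G(z')$ and the first identity of Proposition 3.

For (c), put $s=R_{n+1}/R_n\le1-c/N$ and $\chi=\psi_n^{-1}\circ\psi_{n+1}$. Then $\psi\circ\chi=\mathrm i+s(\psi-\mathrm i)$. By convexity, this function stays at distance at least $c(1-s)$ from $\partial D$. Since $|\psi'|\le C$, it follows that $|\chi|\le1-c_1/N$. Apply Proposition 2(b). ■

### B. A Local Law for the Minors

Let $W_n$ be the upper left $n\times n$ block of $W$, and let $G_n$ be its resolvent. Put
$$\rho(k)=k^{-1/4}+\Lambda^{-2}.$$
The next lemma defines the event $\mathcal E$. Its second step is a version of the usual bootstrap for local laws [17], [22].

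*Lemma 3:* There is an event $\mathcal E$ of probability at least $1-N^{-10}$ on which, for all $1\le n\le N$,
$$\omega_n\{|G_n(z_n)_{nn}-m|>C_1\rho(k_n)\}\le4k_n^{-3/2}, \tag{4}$$
$$\omega_n\Big\{\max_{j,\ell}|G_{n-1}(z_n^\ell)_{jj}|>\Lambda^{11}\Big\}\le4k_n^{-3/2}. \tag{5}$$

*Proof:* Fix $n$, and put $t=n/N$ and $\kappa_\ell=2^\ell k_n$. Let $G$ be $G_n$ or $G_{n-1}$, evaluated at $z_n^\ell$. Define
$$U=z_n^\ell+\operatorname{tr}G/N,\qquad Z_j=b_j^\top G^{(j)}b_j-\operatorname{tr}G^{(j)}/N.$$
Proposition 3 gives
$$|1/G_{jj}+U|\le|Z_j|+1/\kappa_\ell. \tag{6}$$

Let $\Phi$ be the unique root of $\Phi+t/\Phi=z_n^\ell$ in the upper half-plane. At level $0$ it equals $-1/m$. Taking imaginary parts shows $|\Phi|^2>t$, so the derivative $(1-t/\Phi^2)^{-1}$ of this root has positive real part. Hence $\operatorname{Im}\Phi$ increases with the level. At all levels we thus have $\operatorname{Im}\Phi\ge c_2$ and $|\Phi|,|z_n^\ell|\le C_2$.

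Call the index $j$ *tame* at $(z,\ell)$ if $\|G^{(j)}\|_\infty\le\Lambda^{33}$ and $\operatorname{Im}\operatorname{tr}G^{(j)}\le(2C_2+3)N$. Call it *bad* if it is tame and $|Z_j|>\rho(\kappa_\ell)$.

*Step 1: bad sets are small.* We claim that, with probability at least $1-N^{-10}$, for all $n,j,\ell$ and both choices of $G$,
$$\omega_n\{z:j\text{ is bad at }(z,\ell)\}\le\begin{cases}N^{-5},&\kappa_\ell\ge\Lambda^{10},\\ \kappa_\ell^{-3},&\kappa_\ell<\Lambda^{10}.\end{cases} \tag{7}$$
Condition on the minor with $j$ deleted. This fixes the set of $z$ at which $j$ is tame. Write $\kappa=\kappa_\ell$ and $\rho=\rho(\kappa)$. On that set $\|G^{(j)}\|_F^2\le CN^2/\kappa$, so Lemma 1(b) gives
$$\|Z_j\|_{L^r}\le(Cr^2\kappa^{-1/4}+\Lambda^{-30})\rho.$$

If $\kappa\ge\Lambda^{10}$, take $r=\Lambda$. Then $\mathbb P(|Z_j|>\rho)\le N^{-30}$. By Fubini's theorem and Markov's inequality, (7) fails with probability at most $N^{-25}$.

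If $\kappa<\Lambda^{10}$, take $r=16$, which gives $\mathbb P(|Z_j|>\rho/2)\le C\kappa^{-4}$. Regard $Z_j$ as a function of $b=b_j$. Let $\mathcal A$ be the set of vectors $b'$ such that
$$\omega_n\{j\text{ tame},\ |Z_j(b')|>\rho/2\}\le\kappa^{-3}/2,\qquad\big|\|b'\|^2-\mathbb E\|b\|^2\big|\le\Lambda/\sqrt d.$$
By Bernstein's inequality, $b$ violates the second condition with probability at most $2e^{-c\Lambda^2}$. Since $\kappa\ge K$ is large, $\mathbb P(b\in\mathcal A)\ge1/2$.

Now apply Proposition 1(a). With probability at least $1-4e^{-c\Lambda^2}$, the vector $b$ satisfies the second condition and $b=\sum_i\theta_ib'_i+e$, where the sum is a convex combination of points of $\mathcal A$ and $\|e\|\le\Lambda/\sqrt d$. Then
$$\sum_i\theta_i\|b-b'_i\|^2=\sum_i\theta_i\|b'_i\|^2-\|b\|^2+2b^\top e\le C\Lambda/\sqrt d\le C\Lambda^{-69}.$$
So some $b'\in\mathcal A$ has $\|b-b'\|\le\Lambda^{-34}$. We have $Z_j(b)-Z_j(b')=(b-b')^\top G^{(j)}(b+b')$. By Lemma 2(a), this exceeds $\rho/2$ in modulus on a set of measure at most $C\Lambda^{-32}\le\kappa^{-3}/2$. This gives (7), and a union bound proves the claim.

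*Step 2: bootstrap.* Assume (7). Discard each $z\in\partial D_n$ at which one of the following occurs:

- Some index is bad at a level with $\kappa_\ell\ge\Lambda^{10}$.
- More than $N\kappa_\ell^{-3/2}$ indices are bad at some other level $\ell$.
- $G=G_n$ and the index $n$ is bad at level $0$.

By Markov's inequality, the discarded set has measure at most $4k_n^{-3/2}$. For the remaining $z$ we prove, by downward induction on $\ell$, that
$$|U-\Phi|\le C_1\rho(\kappa_\ell),\qquad|G_{jj}+1/\Phi|\le C_1\rho(\kappa_\ell)\ \text{ for all }j\text{ that are not bad}. \tag{8}$$
We take $K$ and $N$ so large that $C_1\rho(K)\le\min(1,c_2/2,1/(2C_2))$. The induction hypothesis is used only through this bound, so the constants below do not depend on $C_1$.

We first check that at level $\ell$ all indices are tame and $c\le\operatorname{Im}U\le2C_2+2$. At the top level this is immediate, since all resolvents have norm at most $1$. At a lower level, the bounds on $\operatorname{Im}U$ follow by doubling from (8) at level $\ell+1$. They give the trace condition for tameness.

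For the entrywise condition, note that no index is bad at the higher levels whose scale is at least $\Lambda^{10}$. Doubling from these levels gives
$$c\Lambda^{-10}\le|G_{jj}|\le C\Lambda^{10}\quad\text{for all }j\text{ and all levels}\ge\ell. \tag{9}$$
Lemma 2(b) then gives $\|G\|_\infty\le C\Lambda^{11}$, and Proposition 3 gives $\|G^{(j)}\|_\infty\le C\Lambda^{32}$. So all indices are tame.

By (6), an index that is not bad satisfies $G_{jj}=-1/U+O(\rho(\kappa_\ell))$. For a bad index, let $\ell+i$ be the first higher level at which it is not bad. Doubling gives $|G_{jj}|\le C2^i$, and at most $N\kappa_{\ell+i-1}^{-3/2}$ indices have a given value of $i$. Bad indices therefore contribute $O(\kappa_\ell^{-3/2})$ to $\operatorname{tr}G/N$. Summing over $j$, we obtain
$$\frac{(U-\Phi)(U-t/\Phi)}U=U+\frac tU-z_n^\ell=O(\rho(\kappa_\ell)).$$
This implies $|U|\le C$. Also $|U-t/\Phi|\ge\operatorname{Im}U\ge c$, so (8) follows.

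Finally, (8) at level $0$ gives (4), and (9) gives (5). ■

### C. Construction of a Supermartingale

Fix a unit vector $x$. Let $x_{\le n}$ consist of its first $n$ entries and $x_{>n}$ of the others. On $\overline{D_n}$ define
$$Y_n=\frac1{x_{\le n}^\top G_n(z_n)x_{\le n}+m\|x_{>n}\|^2+\mathrm i},\qquad F_n=\int|Y_n-Y_0|^2d\omega_n.$$
The function $Y_n$ is analytic near $\overline{D_n}$, and $|Y_n|\le1$. We have $Y_0=1/(m+\mathrm i)$ and $F_0=0$.

Fix $0\le n<N$ and condition on $W_n$. In this subsection $\mathbb E$ is the conditional expectation. Abbreviate
$$\omega=\omega_{n+1},\quad k=k_{n+1},\quad\rho=\rho(k),\quad a=x_{n+1},\quad V=Y_n-Y_0,$$
and let $b\in\mathbb R^n$ be the new column of $W_{n+1}$. On $\overline{D_{n+1}}$ put
$$g=G_n(z_{n+1})x_{\le n},\qquad\Pi=x_{\le n}^\top g+m\|x_{>n}\|^2+\mathrm i,$$
$$\tau(v)=\frac{v^\top g}\Pi,\qquad\nu(v)=\frac{|v^\top g|^2}{|\Pi|}.$$
We have $|\Pi|\ge1$. By (3) and Proposition 3,
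$$\mathbb E|\tau(b)|^2\le\mathbb E\nu(b)=\frac{\|g\|^2}{N|\Pi|}\le\frac1k. \tag{10}$$

The first bound of the next lemma is a form of the classical $H^2$ estimate for normalized Cauchy transforms [23].

*Lemma 4:* For real $v$, we have $\int|\tau(v)|^2d\omega\le2\|v\|^2$ and $\omega\{\nu(v)>t\}\le C\|v\|^2/t$.

*Proof:* Put $G=G_n(z_{n+1})$, $s_1=v^\top Gv$ and $s_2=s_1-(v^\top g)^2/\Pi$. For $u=v-\tau(v)x_{\le n}$, expansion gives
$$u^*Gu=s_2-|\tau(v)|^2\big(m\|x_{>n}\|^2+\mathrm i\big).$$
The left side has nonnegative imaginary part, so $\operatorname{Im}s_2\ge|\tau(v)|^2$. Both $s_1$ and $s_2$ are analytic, and both have modulus at most $2\|v\|^2$ at $z=\mathrm i$. The mean value property gives the first bound. The second follows from $\nu(v)\le|s_1|+|s_2|$ and Proposition 2(a). ■

To measure the unusually large values of $\nu$, put $f_v=(\sqrt{\nu(v)}-\sqrt\rho)_+$ and
$$H(v)=\sup_{\omega(B)>0}\frac1{\sqrt{\omega(B)}}\int_Bf_v\,d\omega+\Big(\int\frac{f_v^2}{|\Pi|}\,d\omega\Big)^{1/2}.$$

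*Lemma 5:* The function $H$ is convex and $C$-Lipschitz. If (5) holds at index $n+1$, then $\mathbb EH(b)^2\le C\rho/k$.

*Proof:* At each $z$, the function $\sqrt{\nu(v)}$ is a seminorm in $v$. So $f_v$ is convex in $v$, and $|f_v-f_{v'}|\le\sqrt{\nu(v-v')}$. The quantity $H(v)$ is a monotone norm of $f_v$, hence is convex. The Lipschitz bound follows from Lemma 4, because $\nu/|\Pi|=|\tau|^2$ and
$$\int_B\sqrt{\nu(v)}\,d\omega\le\int_0^\infty\min\big(\omega(B),C\|v\|^2/t^2\big)\,dt\le C\sqrt{\omega(B)}\,\|v\|.$$

Next write $\nu=\nu(b)$. By Cauchy–Schwarz, $H(b)^2\le4\int\nu1_{\nu>\rho}\,d\omega$. Expanding the fourth moment and using (10) gives
$$\mathbb E\nu^2\le\frac3{k^2}+\frac{\|g\|_\infty^2}{kd}.$$
Where $\|g\|_\infty\le\Lambda^9$, it follows that $\mathbb E\nu1_{\nu>\rho}\le\mathbb E\nu^2/\rho\le C\rho/k$.

Outside the exceptional set of (5), Lemma 2(b) gives
$$\|g\|_\infty\le1+\Lambda^{11/2}\sum_\ell\big(\operatorname{Im}x_{\le n}^\top G_n(z_{n+1}^\ell)x_{\le n}\big)^{1/2}.$$
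By Lemma 2(a), the right side has integral at most $C\Lambda^{13/2}$. Hence $\omega\{\|g\|_\infty>\Lambda^9\}\le4k^{-3/2}+C\Lambda^{-5/2}\le C\rho$. On this set use $\mathbb E\nu\le1/k$. ■

*Lemma 6:* Write $\tau=\tau(b)$ and
$$\Xi=-m(\tau^2-\mathbb E\tau^2)+2ma\tau/\Pi.$$
If (4) holds at index $n+1$, then
$$F_{n+1}\le\int|V|^2d\omega+2\operatorname{Re}\int\Xi\bar V\,d\omega+C\Big(\frac\rho k+\rho a^2+\rho\int|\tau|^2d\omega+H(b)^2\Big).$$

*Proof:* We first move the spectral parameter. For fixed $z$, the function
$$s\mapsto\big(x_{\le n}^\top G_n(s)x_{\le n}+m\|x_{>n}\|^2+\mathrm i\big)^{-1}$$
is analytic and bounded by $1$ in the upper half-plane. It equals $Y_n$ at $z_n=z_{n+1}+m/N$. At $z_{n+1}$ it equals $1/\Pi$ and has derivative $-g^\top g/\Pi^2=-N\mathbb E\tau^2$. Cauchy's estimates, (3) and (10) give
$$1/\Pi-Y_n=m\,\mathbb E\tau^2+O(k^{-2})=O(k^{-1}). \tag{11}$$

We next add the new node. Put $\xi=b^\top g$ and $\gamma=G_{n+1}(z_{n+1})_{n+1,n+1}$. Block inversion gives $Y_{n+1}=1/(\Pi+\Delta)$, where
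$$\Delta=\gamma(a-\xi)^2-ma^2=m(\xi^2-2a\xi)+(\gamma-m)(a-\xi)^2.$$
Write $\nu=\nu(b)$ and $f=f_b$. At each $z$, either $\nu\le4\rho$ or $\nu\le4f^2$. Therefore
$$|\tau|^2\le4\rho+\frac{4f^2}{|\Pi|},\qquad\min(1,\nu)|\tau|^2\le4\rho|\tau|^2+\frac{4f^2}{|\Pi|}. \tag{12}$$

Let $B=\{|\gamma-m|>C_1\rho\}\cup\{\nu>c_3\}$, where $c_3$ is a small constant. We may assume $4\rho\le c_3$, so that $f\ge\sqrt{c_3}/2$ where $\nu>c_3$. By (4) and the definition of $H$,
$$\omega(B)\le4k^{-3/2}+CH(b)^2. \tag{13}$$
We claim that at every $z\in\partial D_{n+1}$,
$$|Y_{n+1}-Y_n-\Xi|+|Y_{n+1}-Y_n|^2\le C\Big(k^{-2}+\rho a^2+\rho|\tau|^2+\frac{f^2}{|\Pi|}+1_B\Big). \tag{14}$$

On $B$, the left side is at most $C(1+|\tau|^2)$, and (12) proves the claim.

Off $B$, we have $|\Delta|\le C(\rho a^2+|a\xi|+|\xi|^2)$. Thus $|\Delta/\Pi|\le C(\rho+\sqrt\nu+\nu)\le1/2$, and
$$\Big|Y_{n+1}-\frac1\Pi+\frac\Delta{\Pi^2}\Big|+\Big|Y_{n+1}-\frac1\Pi\Big|^2\le\frac{6|\Delta|^2}{|\Pi|^3}\le C\big(\rho a^2+a^2|\tau|^2+\nu|\tau|^2\big).$$
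Moreover
$$\Delta/\Pi^2=m\tau^2-2ma\tau/\Pi+O(\rho a^2+\rho|\tau|^2).$$
Together with (11) and (12), these estimates give (14).

Now expand $F_{n+1}=\int|V+(Y_{n+1}-Y_n)|^2d\omega$. Use $|V|\le2$, (13), (14) and $k^{-3/2}\le\rho/k$. ■

*Lemma 7:* There is $\beta_0>0$ with the following property. Let $0<\beta\le\beta_0$ and $\lambda=\beta d$. Let $I_{n+1}$ be the indicator that (4) and (5) hold at index $n+1$. Then
$$\mathbb E\big[I_{n+1}e^{\lambda(F_{n+1}-F_n)}\big]\le\exp\Big(C\lambda\Big[\frac\rho k+(\rho+\beta)a^2+\frac\beta N\Big]\Big).$$

*Proof:* Condition (5) at index $n+1$ depends only on $W_n$, so we may assume it. Put $\mathcal D=\mathcal D(V\circ\psi_{n+1})$. Lemmas 2(c) and 6 show that, when $I_{n+1}=1$,
$$F_{n+1}-F_n\le-\frac{c_1\mathcal D}N+C\rho\Big(\frac1k+a^2\Big)+X_1+X_2+X_3+X_4,$$
where
$$X_1=-2\operatorname{Re}\int m(\tau^2-\mathbb E\tau^2)\bar V\,d\omega,\qquad X_2=4a\operatorname{Re}\int\frac{m\tau\bar V}\Pi\,d\omega,$$
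$$X_3=C\rho\int|\tau|^2d\omega,\qquad X_4=CH(b)^2.$$

By Lemma 4, the linear maps $v\mapsto\tau(v)\circ\psi_{n+1}$ and $v\mapsto(m\tau(v))\circ\psi_{n+1}$ send $\mathbb C^n$ into $H^2$ with norm at most $C$. Compose them with the Hankel form of $V\circ\psi_{n+1}$. By Proposition 2(c), we get $X_1=b^\top Tb-\operatorname{tr}T/N$ for a real matrix $T$ with
$$\|T\|\le C,\qquad\|T\|_F^2\le C(1+\mathcal D).$$
For small $\beta$, Lemma 1(a) gives
$$\mathbb Ee^{4\lambda X_1}\le e^{C\beta\lambda(1+\mathcal D)/N}.$$

By Lemma 4 again, $X_2$ is a linear form in $b$ of norm at most $C|a|$. Hoeffding's lemma gives $\mathbb Ee^{4\lambda X_2}\le e^{C\beta\lambda a^2}$.

Both $X_3$ and $X_4$ are squares of nonnegative convex $C$-Lipschitz functions of $b$. Their means are at most $C\rho/k$, by (10) and Lemma 5. Proposition 1(b) gives $\mathbb Ee^{4\lambda X_j}\le e^{C\lambda\rho/k}$ for $j=3,4$.

Combine the four bounds by Hölder's inequality. If $C\beta_0\le c_1$, the term $-\lambda c_1\mathcal D/N$ absorbs $C\beta\lambda\mathcal D/N$. ■

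### D. Proof of Theorem 3

*Proof:* Iterate Lemma 7 over $n$. We have $\sum_nx_n^2=1$ and $\sum_n\rho(k_n)/k_n\le C(K^{-1/4}+\Lambda^{-1})$. Hence
$$\mathbb E\big[1_{\mathcal E}\,e^{\beta dF_N}\big]\le\exp\big(C\beta d\,(\beta+K^{-1/4}+\Lambda^{-1})\big).$$
Given $\delta'>0$, choose $\beta$ small and $K,N$ large. Markov's inequality yields
$$\mathbb P(\mathcal E\cap\{F_N>\delta'\})\le e^{-\beta\delta'd/2}.$$

The boundary of $D_N$ contains the segment $\{E+\mathrm iK/N:|E|\le R_N(2-\delta/4)\}$. There $Y_N=1/(Q+\mathrm i)$, where $Q=x^\top(W-z)^{-1}x$. Since $|m|\le1$ on this segment, $|Y_N-Y_0|\le\delta/8$ implies $|Q-m|\le\delta$. Arc length on $\partial D_N$ is at most $C\omega_N$, because $|\psi'|\le C$. Therefore
$$\operatorname{Leb}(\mathcal X)\le\frac\delta2+\frac{4K}N+\frac{CF_N}{\delta^2}.$$
Taking $\delta'=\delta^3/(4C)$ completes the proof. ■

### E. Proof of Theorem 2

*Proof:* In this proof $C$ is absolute. Take a small $\delta$, and let $K$ and $c'$ be the constants of Theorem 3. Let $e=N^{-1/2}(1,\dots,1)^\top$ and $\theta=pN/\sqrt d\ge\sqrt d$. Then
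$$\mathbf S=M-(p/\sqrt d)I,\qquad M=W+\theta ee^\top,$$
where $W$ satisfies Assumption 2.

Put $s=\lfloor cd/\ln(N/d)\rfloor$, with $c\le\delta$ to be chosen. On each set of $s$ coordinates take a $1/4$-net of the unit sphere. The union $\mathcal N$ of these nets can be chosen with
$$\ln|\mathcal N|\le s\ln(9eN/s)\le Ccd\ln(1/c).$$
Apply Theorem 3 to $e$, $x$ and $(x+e)/\|x+e\|$ for every $x\in\mathcal N$. For small $c$, all of these vectors satisfy $\operatorname{Leb}(\mathcal X)\le\delta$ with probability at least $1-N^{-10}-3|\mathcal N|e^{-c'd}\ge1-N^{-9}$. Assume this, and fix $x\in\mathcal N$.

Write $z=E+\mathrm iK/N$ and $G=(W-z)^{-1}$. Outside a subset of $[-2,2]$ of length $3\delta$, polarization gives $x^\top Ge=m\,x^\top e+O(\delta)$. Also $(x^\top e)^2\le s/N\le\delta$ and $|m|=1-o(1)$. For those $E$,
$$x^\top(M-z)^{-1}x=x^\top Gx-\frac{(x^\top Ge)^2}{\theta^{-1}+e^\top Ge}=m+O(\delta).$$

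The function $q(E)=\pi^{-1}\operatorname{Im}x^\top(M-z)^{-1}x$ is a probability density. It is the spectral measure of $x$ convolved with the Cauchy kernel of width $K/N$. If $q_0$ is the density of $\sigma$, then
$$\int|q-q_0|=2\int(q_0-q)_+\le C\delta. \tag{15}$$

Let $|f|\le1$ and $\operatorname{Var}f\le cN$. Put $r=K/(\delta^2N)$ and
$$f^+(t)=\sup_{t'}\big(f(t')-2|t-t'|/r\big).$$
Then $f\le f^+\le1$, and $f^+(t)-f(t)$ is at most the variation of $f$ on $[t-r,t+r]$. Hence $\int(f^+-f)\,dt\le2r\operatorname{Var}f\le\delta$, provided $c\le\delta^3/(2K)$.

The function $f^+$ is $(2/r)$-Lipschitz. Convolution with the Cauchy kernel therefore changes it by at most $2\,\mathbb E\min(1,\delta^2|X|)\le C\delta$, where $X$ is a standard Cauchy variable. With (15), this gives
$$x^\top f(M)x\le x^\top f^+(M)x\le\int f^+q+C\delta\le\int f\,d\sigma+C\delta.$$
The same holds for $-f$.

Translating $f$ by $p/\sqrt d$ preserves its variation and changes $\int f\,d\sigma$ by $o(1)$. So the two-sided bound holds with $\mathbf S$ in place of $M$. Finally, the norm of a symmetric matrix is at most twice the largest modulus of its quadratic form on a $1/4$-net. Choose $\delta$ to be a small multiple of $\varepsilon$. ■

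### F. Proof of Theorem 1

A polynomial can have an enormous range of values. The *direction* of a vector of polynomials, however, has variation of order $L$. This is what allows arbitrary filters.

*Lemma 8:* Suppose $\mathbf S$ has property $\mathrm{FI}(s,4L,\varepsilon)$. Let $u_1,u_2$ be orthonormal and supported on a common set of at most $s$ nodes. Let $p_1,p_2$ be filters of length $L$, and let $J$ be an interval. If $0\le\varphi\le1_J\min(1,p_1^2+p_2^2)$ and $\operatorname{Var}\varphi\le2L$, then
$$\big\|1_J(\mathbf S)\big(p_1(\mathbf S)u_1+p_2(\mathbf S)u_2\big)\big\|^2\ge\int\varphi\,d\sigma-4\varepsilon.$$

*Proof:* We may assume that $p_1,p_2$ are not both zero. Each function $r_{ij}=p_ip_j/(p_1^2+p_2^2)$ extends continuously to $\mathbb R$, with values in an interval of length $1$. Unless it is constant, it takes each value at most $2L$ times. So $\operatorname{Var}r_{ij}\le2L$. The functions $f_{ij}=\varphi r_{ij}$ satisfy $|f_{ij}|\le1$, $\operatorname{Var}f_{ij}\le4L$ and $f_{11}+f_{22}=\varphi$.

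For all real $a_1,a_2$ we have, pointwise,
$$1_J\,(p_1a_1+p_2a_2)^2\ge\sum_{i,j}f_{ij}a_ia_j.$$
Apply this at each eigenvalue, with $a_1,a_2$ the corresponding Fourier coefficients of $u_1,u_2$, and sum. The squared norm is at least $\sum_{i,j}u_i^\top f_{ij}(\mathbf S)u_j$. Each of these four terms is within $\varepsilon$ of $u_i^\top u_j\int f_{ij}\,d\sigma$. ■

*Proof of Theorem 1:* By Theorem 2 we may assume $\mathrm{FI}(2S,4L,\alpha/4)$. Choose orthonormal $u_1,u_2$, supported on a common set of $2S$ nodes, whose span contains $x$ and $x'$. Write
$$h(\lambda)x-h'(\lambda)x'=t\big(p_1(\lambda)u_1+p_2(\lambda)u_2\big).$$
The same identity holds with $\mathbf S$ in place of $\lambda$. By counting solutions as above, $\varphi=\min(1,p_1^2+p_2^2)$ has variation at most $2L-2$. It equals $1$ on the set in (2). Lemma 8 with $J=\mathbb R$ gives (2).

For (a), let $t\to0$. The vector polynomial $h(\lambda)x-h'(\lambda)x'$ vanishes on a set of $\sigma$-measure at least $1-\alpha$, and hence identically. So $(x',h')=(ax,h/a)$.

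For (b), note that $\|h(\mathbf S)x-h'(\mathbf S)x'\|\le2\eta$. Letting $t$ decrease to $2\eta/\sqrt\alpha$ gives the first assertion. For the second, put $t=h_0\operatorname{dist}(x,\mathbb Rx')$ and suppose $t>0$. The set in (2) contains $\{|h|\ge h_0\}$, so $2\alpha\le\alpha+4\eta^2/t^2$. ■

### G. Proof of Corollary 1

*Proof:* Scale so that $\bar h=1$. By Theorem 2, assume $\mathrm{FI}(3S,4L,\varepsilon)$ with $\kappa(\varepsilon+\sqrt{5\varepsilon})\le0.005$. The functions $1_Jh/\kappa$ and $\varphi=1_Jh^2/\kappa^2$ are bounded by $1$ and have variation at most $2L$. So for $v$ supported on $T$ with $|T|\le3S$,
$$\|(Ph(\mathbf S)v)_T-v\|\le\kappa\varepsilon\|v\|. \tag{16}$$
We also use the standard thresholding bound
$$\|\mathcal H_S(v)-v'\|\le2\|v_T-v'\|, \tag{17}$$
valid when $v'$ is $S$-sparse and $T$ contains the supports of $v'$ and $\mathcal H_S(v)$. It holds because $\mathcal H_S(v)$ is a best $S$-term approximation of $v_T$.

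By (16) and (17), $\|\mathcal H_S(Py)-x\|\le2(\kappa\varepsilon+\eta)\le0.03$. Thus $|\mu-1|\le0.03$ and $\|u_0-x\|\le0.06$.

Suppose $u=u_j$ satisfies $\|u-x\|\le1/5$. Write $x=au+v$ with $v\perp u$. Then $0.98\le a\le1$ and $\|v\|\le\|u-x\|$. Let $\mathcal P$ be the orthogonal projection onto $\{Pq(\mathbf S)u:\deg q<L\}$. The least-squares residual is
$$r_j=(I-\mathcal P)P(h(\mathbf S)v+w).$$
Apply the filter isometry property to $\varphi$, and apply Lemma 8 to $v/\|v\|$ and $u$ when $v\neq0$. This gives
$$\|\mathcal PPh(\mathbf S)v\|^2=\|Ph(\mathbf S)v\|^2-\min_q\|P(h(\mathbf S)v-q(\mathbf S)u)\|^2\le5\varepsilon\kappa^2\|v\|^2.$$

Let $T$ be the union of the supports of $x$, $u$ and $\mathcal H_S(u+r_j/\mu)$. With (16) we obtain $\|(r_j)_T-v\|\le0.005\|v\|+\eta$. Hence
$$\|(u+r_j/\mu)_T-x/a\|=\|(r_j)_T/\mu-v/a\|\le0.07\|v\|+1.04\eta.$$
Thresholding costs a factor of $2$ by (17), and in particular leaves a nonzero vector. Normalization costs at most another factor of $2$. So
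$$\|u_{j+1}-x\|\le\tfrac12\|u_j-x\|+5\eta\le\tfrac15,$$
and the claim follows by induction. ■

## V. Sharpness of the Rates

Two simple examples show that (1) cannot be improved much.

*Proposition 4:*

(a) For every real symmetric shift, the uniqueness in Theorem 1(a) fails if $S\le N$ and $S+L\ge N+2$.

(b) Under Assumption 1, it fails with probability tending to one if $S\ge3d$ and $L\ge2$.

*Proof:* (a) Choose a nonzero $S$-sparse $x$ orthogonal to $S-1$ vectors of an orthonormal eigenbasis. Let $q$ be the monic polynomial whose roots are the other $N-S+1$ eigenvalues. Then $1\le\deg q<L$ and $q(\mathbf S)x=0$. The pairs $(x,1)$ and $(x,1+q)$ have the same output.

(b) Let $x$ be the difference of the first two coordinate vectors. The number of nonzero entries of $\mathbf Sx$ is at most $2+\mathrm{Bin}(N-2,2p(1-p))$, which is at most $3d$ with probability tending to one. The input $x$ with the filter $h(\lambda)=\lambda$ has the same output as the input $\mathbf Sx$ with the filter $1$. ■

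Thus (1) has the right order in $L$ at every density considered. It has the right order in $S$ for fixed $p$, and misses it by at most a factor of order $\ln(N/d)$ otherwise.

The entrywise $\ell_1$ relaxation of [1], [3] cannot reach this range. A unique $\ell_1$ minimizer under $N$ real linear constraints has at most $N$ nonzero entries [24, Theorem 3.1], while the lifted matrix generally has $LS$ of them.

## VI. Conclusions

On an Erdős–Rényi graph with $d\ge(\ln N)^{140}$, one output of an adjacency filter determines every nonzero input and filter in the range (1) up to scale, with high probability. No resampling of the Fourier basis is needed. On dense graphs the condition $LS\lesssim N$ becomes $S+L\lesssim N$. The reason is that every sparse vector has a nearly semicircular spectral measure, in total variation, down to a constant multiple of the eigenvalue spacing.

The constants and the exponent $140$ have not been optimized. The noise bound controls the frequency response only outside a small set of frequencies. Three questions remain open here: whether the factor $\ln(N/d)$ can be removed, whether the Laplacian satisfies an analogous result, and whether an efficient algorithm works throughout (1) without the band condition of Corollary 1.
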